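\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\Prob}{\mathbb P}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\cA}{\mathcal A}
\newcommand{\cI}{\mathcal I}
\newcommand{\cK}{\mathcal K}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cR}{\mathcal R}
\newcommand{\one}{\mathbf 1}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
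\newcommand{\vs}{\varsigma}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\step}[2]{\par\smallskip\emph{Step #1: #2.}\ }
\setlist[enumerate]{label=\textup{(\roman*)},leftmargin=2.4em}

\title{Terminal Localization and Wasserstein Stability\\ of Reverse Diffusions for Arbitrary Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A reverse diffusion built from a finite training set is known to end at a training point under a wide class of singular score errors. We study this question for an arbitrary target on $\R^d$. For the continuous-time reverse Ornstein--Uhlenbeck diffusion, we bound the distance to the data support, with high probability and at all times at once, by a discounted $L^1$ norm of the error along the trajectory, plus an initial term and a Brownian term. The constants do not depend on the target or the dimension. Trajectories with integrable error converge almost surely to a point of the support, and no weaker condition on a deterministic error envelope suffices for all targets. For a fixed horizon and exact initialization, the $W_1$ error of the terminal law is $O(\cI[d+\log(2+1/\cI)])$, where $\cI$ is the time-integrated mean score error under the generated law. For small $\cI$ this order is optimal in the worst case. For compactly supported targets, an error bounded by $M/t$ at noising time $t$ leaves an asymptotic distance of at most $2M$, and every such target attains this value. Finally, we transfer error bounds from the training law to the generated law. If the error exceeds a subcritical power law only with sub-Gaussian tails strictly lighter than those of the forward noise, then trajectories with an absolutely continuous initial law converge to the support. This tail threshold is sharp.
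\end{abstract}

\section{Introduction}\label{sec:intro}

A diffusion model samples by running a noising process backward, using a learned approximation of the score of the noised data \cite{ho,song}. When the data occupy a thin set, the score blows up as the noising time $t$ decreases to zero, and the learning error may blow up with it. Liao \cite{liao} recently proved that, for a \emph{finite} empirical target, the sampler still ends at a training point if the error has an envelope $E$ with
\begin{equation}\label{eq:weighted}
 t\int_t^T\frac{E(\sigma)}{\sigma}\dd\sigma\longrightarrow0\qquad(t\downarrow0).
\end{equation}
This property is called terminal localization. The quantitative estimate in \cite{liao} uses the contraction near an isolated atom and does not control the terminal law. That paper leaves three problems open: non-atomic targets, quantitative bounds without a deterministic envelope, and the transfer of error bounds from the training law. We address all three.

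The two standard methods do not reach the natural error class. A Gronwall argument pays for the expansion of the score, whose rate is of order $t^{-2}$ halfway between two atoms. Girsanov's theorem \cite{chen,pidstrigach} pays for the squared error. Applied up to a positive time, it does give concentration near the support for subcritical power-law errors. However, it says nothing about errors that are merely integrable, and the full path laws can be mutually singular \cite[Appendix~A]{liao}.

We instead follow the posterior law of the data point along the perturbed trajectory. We show that this law stays close to the current position, with a memory of past errors that fades almost as fast as it does for a single atom. The resulting regimes are as follows; the last two are stated for compact supports.
\begin{center}
\begin{tabular}{@{}p{0.30\linewidth}p{0.30\linewidth}p{0.30\linewidth}@{}}
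\multicolumn{1}{c}{$\int_0^TE<\infty$}&
\multicolumn{1}{c}{Condition \eqref{eq:weighted}}&
\multicolumn{1}{c}{$E(t)=M/t$}\\[3pt]
{\raggedright Trajectories converge; the terminal law has the support of the target\par}&
{\raggedright The distance to the support vanishes; a limit need not exist\par}&
{\raggedright The asymptotic distance is at most $2M$, and can equal $2M$\par}
\end{tabular}
\end{center}

We now describe the model. Let $u_0$ be any Borel probability measure on $\R^d$, and put $S\triangleq\supp(u_0)$. With $\varphi_h$ the $N(0,hI_d)$ density, define
\[
 a_t\triangleq\ee^{-t},\qquad h_t\triangleq1-\ee^{-2t},\qquad \tau_t\triangleq h_t/a_t^2,\qquad
 w(x,t)\triangleq\int\varphi_{h_t}(x-a_ty)\,u_0(\dd y).
\]
Thus $\tau_t\sim2t$ as $t\downarrow0$. The reference (training) law is $w(t)\triangleq w(x,t)\dd x$, and the exact score is $s\triangleq\nabla_x\log w$. Fix $T>0$ and a Brownian motion $B$ in a filtration $(\F_r)_{r<T}$ satisfying the usual conditions. Generation follows
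\begin{equation}\label{eq:sde}
 \dd\widehat X_r=\bigl[\widehat X_r+2s(\widehat X_r,T-r)+2e_r\bigr]\dd r+\sqrt2\dd B_r,
 \qquad0\le r<T,\qquad\widehat X_0\sim v_T .
\end{equation}
We write $X_t\triangleq\widehat X_{T-t}$ and $\bar X_t\triangleq X_t/a_t$, so that generation ends as $t\downarrow0$. When the limit exists we call it $X_0$ and its law $v_0^*$. The letters $C,c$ denote positive absolute constants.

\begin{assumption}[Solution and score error]\label{ass}
The error $e$ is progressively measurable, $\int_0^r|e_u|\dd u<\infty$ almost surely for each $r<T$, and $\widehat X$ is a continuous adapted solution of \eqref{eq:sde}.
\end{assumption}

An \emph{envelope} of $e$ is a deterministic function $E\ge0$, locally integrable on $(0,T]$, such that $|e_r|\le E(T-r)$. We assume that one exists only where this is stated. The mean size of the error under the generated law is
\begin{equation}\label{eq:I}
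 \cI\triangleq2\int_0^T\frac{\E|e_{T-t}|}{a_t}\dd t .
\end{equation}

\begin{theorem}[Localization and stability, simplified form]\label{thm:intro}
Let $u_0$ and $v_T$ be arbitrary, and suppose that Assumption~\ref{ass} holds. Almost surely on the event $\{\int_0^T|e_r|\dd r<\infty\}$, the trajectory $X_t$ converges to a point of $S$. If $v_T=w(T)$ and $0<\cI<\infty$, then
\begin{equation}\label{eq:W}
 W_1(v_0^*,u_0)\le C\,\cI\left[d+\log\left(2+\frac{\sqrt{\tau_T}}{\cI}\right)\right].
\end{equation}
\end{theorem}

No early stopping is used, and neither the target nor the learned score is assumed to be regular.

Earlier results on the support restrict either the target or the error. Pidstrigach \cite{pidstrigach} treats errors whose Girsanov weights are uniformly integrable. Liu and Zuazua \cite{liu} prove convergence to an arbitrary compact support for the exact score. Chandramoorthy and de Clercq \cite{chandra} study infinitesimal errors. On smooth manifolds, Li et al.\ \cite{li} obtain concentration when the score of the generated marginal has error $o(1/t)$. Under the manifold hypothesis, Alieva et al.\ \cite{alieva} prove support recovery with nonvanishing relative errors; they also allow large time steps, which we do not study.

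Wasserstein estimates have been obtained by several routes. Kwon, Fan and Lee \cite{kwon} assume a one-sided Lipschitz bound. De Bortoli \cite{debortoli} allows singular targets and errors, with constants that grow exponentially as the stopping time decreases. Oko, Akiyama and Suzuki \cite{oko} add Girsanov bounds over dyadic intervals, using $L^2(w(t))$ errors and a pointwise bound on the learned score. Adjoint estimates for individual test functions appear in \cite{giapitzakis,mimikos}. Estimate \eqref{eq:W} differs from these in requiring only a first moment of the error, taken under the generated law. Exponential moments of the error under $w(t)$ are used in \cite{pedrotti,yang} together with log-Sobolev inequalities; our transfer theorem needs no such inequality.

Our contributions fall into three groups.

First, Theorem~\ref{thm:main} gives an explicit pathwise estimate for every target, valid from the start of generation. Corollary~\ref{cor:criteria} deduces necessary and sufficient conditions on envelopes. For compact supports and regular envelopes, Proposition~\ref{prop:sharp} shows that the response formula of a single atom is an upper bound with constant one. This includes the critical scale $1/t$.

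Second, Theorem~\ref{thm:W} proves \eqref{eq:W} and a matching lower bound for small $\cI$. Neither the factor $d$ nor the logarithm can be removed.

Third, Theorem~\ref{thm:transfer} converts moment bounds under $w(t)$ into control of the error along generated paths, also when the squared-error energy is infinite. Corollary~\ref{cor:subgauss} identifies the sharp sub-Gaussian threshold.

The main estimate is proved with the stochastic localization equation for the posterior \cite{eldan,montanari}. Liao's Lyapunov function is the logarithm of the posterior's normalizing constant. We use a different quantity, the posterior average of an exponential barrier. The radius of the barrier grows in proportion to the error and otherwise shrinks. An error can move posterior mass between distant parts of $S$, but the growth of the radius compensates for this. A supermartingale inequality results, with no error term left in it.

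Section~\ref{sec:main} states the results. Sections~\ref{sec:loc}--\ref{sec:transfer} prove them in the same order, and Section~\ref{sec:conclusion} discusses their limits. Appendix~\ref{app} collects three facts about the equation before the terminal time.

\section{Main results}\label{sec:main}

Assumption~\ref{ass} is in force throughout. For $\alpha\in(0,1)$ put
\[
 D(x,t)\triangleq\left(-2\tau_t\log\int\ee^{-|x-y|^2/(2\tau_t)}u_0(\dd y)\right)^{1/2},
 \qquad
 L_\alpha(t)\triangleq\log\frac{4[1+\log(\tau_T/\tau_t)]^2}{\alpha}.
\]
The function $D$ is always finite, and $D(x,t)\le\sup_{y\in S}|x-y|$.

\begin{theorem}[Quantitative localization for every target]\label{thm:main}
Let $u_0$ and $v_T$ be arbitrary. For $\alpha\in(0,1)$ and $\beta\in(0,1/4]$, define
\begin{equation}\label{eq:R}
\begin{aligned}
 \cR(t)\triangleq{}&2\Bigl(\frac{\tau_t}{\tau_T}\Bigr)^{1-\beta}D(\bar X_T,T)
 +\frac8\beta\int_t^T\Bigl(\frac{\tau_t}{\tau_\sigma}\Bigr)^{1-\beta}\frac{|e_{T-\sigma}|}{a_\sigma}\dd\sigma\\
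 &+2\sqrt{\tau_t\bigl(d+L_\alpha(t)/\beta\bigr)} .
\end{aligned}
\end{equation}
\begin{enumerate}
\item With probability at least $1-\alpha$, for all $0<t'\le t\le T$,
\begin{equation}\label{eq:main}
 \dist(\bar X_t,S)\le\cR(t),\qquad
 |\bar X_{t'}-\bar X_t|\le C\cR(t)+\frac C\beta\int_{t'}^t\frac{|e_{T-\sigma}|}{a_\sigma}\dd\sigma .
\end{equation}
\item Almost surely, the following implications hold as $t\downarrow0$. If $t\int_t^T\sigma^{-1}|e_{T-\sigma}|\dd\sigma\to0$, then $\dist(\bar X_t,S)\to0$. If $\int_0^T|e_r|\dd r<\infty$, then $X_t$ converges to a point of $S$.
\end{enumerate}
\end{theorem}

\begin{remark}[Rates and finite targets]
For an envelope $E(t)=O(t^{-\gamma})$, the choice $\beta=1/4$ gives, almost surely,
\[
 |X_t-X_0|=\begin{cases}O\bigl(\sqrt{t\log\log(1/t)}\bigr),&\gamma\le1/2,\\ O(t^{1-\gamma}),&1/2<\gamma<1.\end{cases}
\]
The rates found in \cite{liao} for finite sets therefore hold for all targets. If $S$ is finite with separation $\Lambda$, then on the event in (i) the point of $S$ nearest to $\bar X_t$ is constant on any interval where $\cR<\Lambda/2$. This gives an explicit terminal window that does not involve the number of points.
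\end{remark}

\begin{corollary}[Optimal envelope conditions and full support]\label{cor:criteria}
Let $v_T$ be arbitrary, and let $E\ge0$ be locally integrable on $(0,T]$.
\begin{enumerate}
\item Fix any compactly supported $u_0$. Then $\dist(X_t,S)\to0$ almost surely for every error with envelope $E$ if and only if \eqref{eq:weighted} holds.
\item If $\int_0^TE<\infty$, then for every $u_0$ and every error with envelope $E$, the limit $X_0$ exists almost surely and $\supp(v_0^*)=S$.
\item If $\int_0^TE=\infty$ and $u_0$ is uniform on the unit circle in $\R^2$, there is a solution whose error has envelope $E$ and for which, almost surely, every point of the circle is a limit point of $X_t$.
\end{enumerate}
\end{corollary}

The norm that governs convergence of trajectories also controls the terminal law.

\begin{theorem}[Optimal Wasserstein stability]\label{thm:W}
Let $v_T=w(T)$.
\begin{enumerate}
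\item For every $u_0$ and every error with $0<\cI<\infty$, estimate \eqref{eq:W} holds.
\item For every $d\ge1$ and $0<\iota\le\frac1{25}\sqrt{\tau_T/d}$, there are an empirical measure $u_0$ on $\R^d$ and a progressively measurable error with $\cI\le\iota$ such that
\[
 W_1(v_0^*,u_0)\ge c\,\iota\bigl[d+\log(2+\sqrt{\tau_T}/\iota)\bigr].
\]
\end{enumerate}
\end{theorem}

Here $W_1$ is the optimal transport cost for $|x-y|$; no moment of $u_0$ is needed. For a finite target with separation $\Lambda$, one has $\|v_0^*-u_0\|_{\mathrm{TV}}\le W_1(v_0^*,u_0)/\Lambda$. Part (i) therefore also bounds the errors in the terminal selection probabilities, which were not estimated in \cite{liao}.

For regular envelopes, the loss $\beta$ and the constant $8/\beta$ in \eqref{eq:R} can be removed.

\begin{proposition}[Sharp response and critical displacement]\label{prop:sharp}
Let $S$ be compact. Suppose that $e$ has a continuous envelope $E$ with $E(t)\sinh t$ nondecreasing. With probability at least $1-\alpha$, for all $0<t\le T$,
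\begin{equation}\label{eq:sharp}
\begin{aligned}
 \dist(X_t,a_tS)\le{}&\frac{\sinh t}{\sinh T}\max_{y\in S}|X_T-a_Ty|
 +2\sinh t\int_t^T\frac{E(\sigma)}{\sinh\sigma}\dd\sigma\\
 &+\sqrt{h_t}\bigl(2\sqrt d+3\sqrt{L_\alpha(t)}\bigr).
\end{aligned}
\end{equation}
In particular, $E(t)=M/t$ implies $\limsup_{t\downarrow0}\dist(X_t,S)\le2M$ almost surely. Equality holds almost surely, for every compactly supported target, when $e_r=M(T-r)^{-1}v$ with a fixed unit vector $v$.
\end{proposition}

The integral term in \eqref{eq:sharp} is exactly the response $R_E$ derived in \cite{liao} near an isolated atom.

We turn to hypotheses under the reference law. Call the error \emph{Markov} if $e_r=e(\widehat X_r,T-r)$ for a Borel field $e(x,t)$ and $\int_0^r|e_u|^2\dd u<\infty$ almost surely for each $r<T$. In the next theorem $E$ is a threshold that we are free to choose; it need not be an envelope.

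\begin{theorem}[Transfer from the reference law]\label{thm:transfer}
Let the error be Markov, and let $v_T\le\Gamma w(T)$ for a constant $\Gamma$. Let $E\ge0$ be locally square integrable on $(0,T]$, let $p:(0,T]\to(1,\infty)$ be measurable, and put $J(t)\triangleq\int_t^TE^2$. Define
\[
\begin{aligned}
 \cK&\triangleq\Gamma\int_0^T\exp\Bigl(\frac{J(t)}{p(t)-1}\Bigr)
 \bigl\|(|e(\cdot,t)|-E(t))_+\bigr\|_{L^{2p(t)}(w(t))}^2\dd t,\\
 \cA&\triangleq\int_0^T\bigl(|e(X_t,t)|-E(t)\bigr)_+^2\dd t .
\end{aligned}
\]
Then $\E\ee^{-\lambda\cA}\ge\ee^{-(1+\lambda)\cK}$ for all $\lambda>0$, and $\Prob(\cA<\infty)\ge\ee^{-\cK}$. If also $\int_0^TE<\infty$, then $X_t$ converges to a point of $S$ with probability at least $\ee^{-\cK}$.
\end{theorem}

\begin{corollary}[Sharp sub-Gaussian threshold]\label{cor:subgauss}
Let $u_0$ be arbitrary, let $v_T$ be absolutely continuous, and let the error be Markov. Suppose that, for some $M<\infty$, $\gamma<1$ and $\kappa>0$,
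\begin{equation}\label{eq:tail}
 w(t)\Bigl\{|e(\cdot,t)|>Mt^{-\gamma}+\frac{\kappa u}{\sqrt{h_t}}\Bigr\}\le\ee^{-u^2/2}
 \qquad(u\ge0,\ 0<t\le T).
\end{equation}
If $\kappa<1$, then almost surely $X_t\to X_0\in S$, and $|X_t-X_0|=O(t^{(1-\vartheta)/2})$ for every $\vartheta$ with $\max\{\kappa^2,2\gamma-1\}<\vartheta<1$. If $\kappa=1$, then for every target with $S\ne\R^d$ there is an error satisfying \eqref{eq:tail}, with $\gamma=1/2$ and some $M$, for which $\Prob(X_0\notin S)>0$.
\end{corollary}

\begin{example}[No fixed moment suffices]\label{ex:moments}
Let $d=1$, $u_0=\delta_0$ and $e(x,t)=(x/h_t)\one\{|x|>K\sqrt{h_t}\}$. Given $p<\infty$ and $\eta>0$, a large $K$ gives $\|e(\cdot,t)\|_{L^p(w(t))}\le\eta t^{-1/2}$ on $(0,T]$. Nevertheless $X_t$ converges almost surely to a nonzero point.
\end{example}

\section{Proofs of localization and full support}\label{sec:loc}

We first compute how posterior averages evolve, and then construct the barrier.

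\subsection{Logarithmic time and the posterior}

Use the clock $\ell=\log(\tau_T/\tau_t)\in[0,\infty)$, for which $\dd\ell=2h_t^{-1}\dd r$. At corresponding times set
\[
 \vs_\ell\triangleq\sqrt{\tau_t}=\vs_0\ee^{-\ell/2},\qquad x_\ell\triangleq\bar X_t,\qquad
 \epsilon_\ell\triangleq\frac{h_t}{a_t}e_r,\qquad\dd W_\ell\triangleq\sqrt{2/h_t}\dd B_r .
\]
Then $W$ is a Brownian motion in the time-changed filtration $(\mathcal G_\ell)$, and $|\epsilon_\ell|\dd\ell=2a_t^{-1}|e_r|\dd r$. Define the normalized residual and the posterior by
\[
 \xi_\ell(y)\triangleq\frac{x_\ell-y}{\vs_\ell},\qquad
 \pi_\ell(\dd y)\triangleq\frac{\ee^{-|\xi_\ell(y)|^2/2}u_0(\dd y)}{\int\ee^{-|\xi_\ell|^2/2}\dd u_0}.
\]
We write $\pi_\ell(\cdot)$ for integration in $y$, and put
\[
 m_\ell\triangleq\pi_\ell(y),\qquad\bar\xi_\ell\triangleq\pi_\ell(\xi_\ell),\qquad
 H_\ell\triangleq\pi_\ell(|y-x_\ell|^2)^{1/2},\qquad D_\ell\triangleq D(x_\ell,t).
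\]
Since $s(X_t,t)=a_t(m_\ell-x_\ell)/h_t$, equation \eqref{eq:sde} becomes
\begin{equation}\label{eq:x}
 \dd x_\ell=(m_\ell-x_\ell+\epsilon_\ell)\dd\ell+\vs_\ell\dd W_\ell .
\end{equation}

By definition, $\pi_\ell(\ee^{|\xi_\ell|^2/2})=\exp(D_\ell^2/2\vs_\ell^2)$. Jensen's inequality therefore gives
\begin{equation}\label{eq:HD}
 \max\{\dist(x_\ell,S),|m_\ell-x_\ell|\}\le H_\ell\le D_\ell .
\end{equation}
Restricting the integral in $D$ to a ball gives, for $y\in S$ and $\eta>0$,
\begin{equation}\label{eq:Dball}
 D(x,t)^2\le(|x-y|+\eta)^2+2\tau_t\log\frac1{u_0(B(y,\eta))}.
\end{equation}
If $S$ is compact, then $\inf_{y\in S}u_0(B(y,\eta))>0$ for every $\eta>0$, and so
\begin{equation}\label{eq:Dcompact}
 \sup_x\bigl[D(x,t)-\dist(x,S)\bigr]\longrightarrow0\qquad(t\downarrow0).
\end{equation}

The next lemma is the usual filtering equation with the error included. Let $\cL\triangleq\frac12(\Delta-\xi\cdot\nabla)$, acting in the variable $\xi$.

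\begin{lemma}[Evolution of posterior averages]\label{lem:ito}
Let $g(y)$ be bounded and Borel. Let $b_\ell>0$ be continuous, adapted and of locally finite variation. Let $f(\xi,b)$ be smooth for $b>0$, with derivatives of order at most two bounded by a multiple of $\ee^{|\xi|^2/3}$, locally uniformly in $b$. Evaluating $f$ at $(\xi_\ell(y),b_\ell)$, we have
\[
\begin{aligned}
 \dd\pi_\ell(gf)={}&\pi_\ell(g\,\cL f)\dd\ell+\pi_\ell(g\,\partial_bf)\dd b_\ell\\
 &+\pi_\ell\bigl(g[\nabla f-(\xi_\ell-\bar\xi_\ell)f]\bigr)\cdot\bigl(\dd W_\ell+\vs_\ell^{-1}\epsilon_\ell\dd\ell\bigr).
\end{aligned}
\]
\end{lemma}

\begin{proof}
The growth condition permits differentiation under the integral in $(\ell,x,b)$, so the terms in It\^o's formula may be computed for each $y$ separately. Put $\dd Z=\dd W+\vs^{-1}\epsilon\dd\ell$. By \eqref{eq:x}, $\dd\xi=(\xi/2-\bar\xi)\dd\ell+\dd Z$. For $k=\ee^{-|\xi|^2/2}$ and $K=\int k\dd u_0$, this yields
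\[
 \frac{\dd k}k=\Bigl(\xi\cdot\bar\xi-\frac d2\Bigr)\dd\ell-\xi\cdot\dd Z,\qquad
 \frac{\dd K}K=\Bigl(|\bar\xi|^2-\frac d2\Bigr)\dd\ell-\bar\xi\cdot\dd Z .
\]
Hence $\dd(k/K)=-(k/K)(\xi-\bar\xi)\cdot\dd Z$. In the product rule for $fk/K$, the drift of $\xi$ and the covariation combine to $(\xi/2-\bar\xi)\cdot\nabla f-(\xi-\bar\xi)\cdot\nabla f=-\frac12\xi\cdot\nabla f$. Integrating against $g\dd u_0$ proves the formula.
\end{proof}

\subsection{A barrier that absorbs the error}

Fix $\beta\in(0,1/4]$. For $b>0$ define
\[
 \rho\triangleq\sqrt{|\xi|^2+b^2},\qquad
 \phi(\xi,b)\triangleq\beta\bigl[(\rho-b)^2-b^2-2d\bigr],\qquad f\triangleq\ee^\phi .
\]
Since $\rho\ge b$, we have
\begin{equation}\label{eq:phi-upper}
 \phi=\beta(|\xi|^2+b^2-2b\rho-2d)\le\beta(|\xi|^2-b^2-2d).
\end{equation}
Given a $\mathcal G_0$-measurable $b_0>0$, let the radius solve
\[
 \dot b_\ell=-\Bigl(\frac12-\beta\Bigr)b_\ell+\frac2\beta\frac{|\epsilon_\ell|}{\vs_\ell}.
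\]
Explicitly,
\begin{equation}\label{eq:b}
 \vs_\ell b_\ell=\ee^{-(1-\beta)\ell}\vs_0b_0+\frac2\beta\cM_\ell,\qquad
 \cM_\ell\triangleq\int_0^\ell\ee^{-(1-\beta)(\ell-k)}|\epsilon_k|\dd k .
\end{equation}

\begin{proposition}[Barrier inequality]\label{prop:barrier}
The process $G_\ell\triangleq\pi_\ell(f(\xi_\ell,b_\ell))$ satisfies
\begin{equation}\label{eq:G}
 \dd G_\ell\le(1-2\beta)(1-G_\ell)\dd\ell+V_\ell\cdot\dd W_\ell
\end{equation}
for a continuous adapted $V$, in the sense that the difference of the two sides is monotone. Moreover,
\begin{equation}\label{eq:HG}
 H_\ell\le\vs_\ell\Bigl(2b_\ell+\sqrt{2d+\beta^{-1}\log_+G_\ell}\Bigr).
\end{equation}
\end{proposition}

\begin{proof}
\step{1}{Terms without the error}
Differentiation gives
\[
\begin{gathered}
 \nabla\phi=2\beta\Bigl(1-\frac b\rho\Bigr)\xi,\qquad
 \Delta\phi=2\beta\Bigl[d\Bigl(1-\frac b\rho\Bigr)+\frac{b|\xi|^2}{\rho^3}\Bigr]\le2\beta d,\\
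 -\partial_b\phi=2\beta\Bigl(\rho-b+\frac{b^2}\rho\Bigr)\ge2\beta\max\Bigl\{b,\frac{3\rho}4\Bigr\}.
\end{gathered}
\]
In particular, $|\nabla\phi|\le2\beta(\rho-b)$. The function $\phi_0=\phi+2\beta d$ is homogeneous of degree two in $(\xi,b)$, so $\xi\cdot\nabla\phi+b\,\partial_b\phi=2\phi_0$. It follows that
\[
\begin{aligned}
 \frac{\cL f-(\frac12-\beta)b\,\partial_bf}f
 &=\frac12\Delta\phi+\frac12|\nabla\phi|^2-\phi_0+\beta b\,\partial_b\phi\\
 &\le\beta d+2\beta^2(\rho-b)^2-\phi_0-2\beta^2b^2\\
 &=\beta d-(1-2\beta)\phi_0\le-(1-2\beta)\phi .
\end{aligned}
\]
The last inequality uses $\beta\le1/4$. Since $-\phi\ee^\phi\le1-\ee^\phi$, these terms contribute at most $(1-2\beta)(1-G_\ell)$ to the drift in Lemma~\ref{lem:ito}.

\step{2}{Terms with the error}
Put $V=\pi(\nabla f-(\xi-\bar\xi)f)$. For fixed $b$, the function $f$ increases with $\rho$. Chebyshev's association inequality thus gives $\pi(\rho)\pi(f)\le\pi(\rho f)$, and
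\[
 |V|\le2\beta\pi(\rho f)+\pi(\rho f)+\pi(\rho)\pi(f)\le\tfrac52\pi(\rho f).
\]
The remaining drift is therefore
\[
 \frac{V\cdot\epsilon}\vs+\frac2\beta\frac{|\epsilon|}\vs\pi(\partial_bf)
 \le\Bigl(\frac52-3\Bigr)\frac{|\epsilon|}\vs\pi(\rho f)\le0 .
\]
This proves \eqref{eq:G}.

\step{3}{The residual}
By Jensen's inequality, $\pi((\rho-b)^2)\le b^2+2d+\beta^{-1}\log G$. As $|\xi|\le b+(\rho-b)$, the triangle inequality in $L^2(\pi)$ gives \eqref{eq:HG}.
\end{proof}

\subsection{Completion of the proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $L_\ell=\log(4(1+\ell)^2/\alpha)$ and $n_\ell=\vs_\ell\sqrt{d+L_\ell/\beta}$. In these variables,
\[
 \cR(t)=2\ee^{-(1-\beta)\ell}D_0+\frac4\beta\cM_\ell+2n_\ell .
\]

\step{1}{Distance to the support}
Take $b_0=D_0/\vs_0+1/4$. Jensen's inequality gives $\pi_0(\ee^{\beta|\xi_0|^2})\le\exp(\beta D_0^2/\vs_0^2)$, so $G_0\le1$ by \eqref{eq:phi-upper}. The drift of $G$ is at most one. Hence $G_\ell/(1+\ell)^2+1/(1+\ell)$ is a nonnegative local supermartingale with initial value at most $2$. By the maximal inequality, with probability at least $1-\alpha/2$ we have $\log G_\ell\le L_\ell$ for all $\ell$. On this event, \eqref{eq:b} and \eqref{eq:HG} give
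\begin{equation}\label{eq:HR}
 H_\ell\le2\ee^{-(1-\beta)\ell}D_0+\frac4\beta\cM_\ell+\frac{\vs_\ell}2+\sqrt2\,n_\ell\le\cR(t).
\end{equation}
The first estimate in \eqref{eq:main} follows from \eqref{eq:HD}.

\step{2}{The remaining noise}
The centered Gaussian process $\zeta_\ell=\vs_\ell^{-1}\int_\ell^\infty\vs_k\dd W_k$ has covariance $\ee^{-|k-\ell|/2}I_d$. In its own filtration it is thus the stationary diffusion with generator $\cL$. The function $F(\zeta)=\exp(|\zeta|^2/4-d/2)$ satisfies $\cL F=-\frac12F\log F\le1$, and $\E F(\zeta_0)=(2/\ee)^{d/2}\le1$. The argument of Step~1 shows that, with probability at least $1-\alpha/2$, we have $|\zeta_\ell|^2\le2d+4L_\ell$ for all $\ell$. In particular, $\vs_\ell|\zeta_\ell|\le\sqrt2\,n_\ell$.

\step{3}{Increments}
Work on both events, and let $\ell\le\ell'$. By \eqref{eq:x} and \eqref{eq:HD},
\[
 |x_{\ell'}-x_\ell|\le\int_\ell^{\ell'}(H_k+|\epsilon_k|)\dd k+\sqrt2(n_\ell+n_{\ell'}).
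\]
Since $L_\ell\ge1$, we have $n_{\ell+k}\le n_\ell\ee^{-k/2}\sqrt{1+2k}$ for $k\ge0$. Also, $\dot\cM=-(1-\beta)\cM+|\epsilon|$ implies
\[
 \int_\ell^{\ell'}\cM_k\dd k\le\frac43\Bigl(\cM_\ell+\int_\ell^{\ell'}|\epsilon_k|\dd k\Bigr).
\]
Integrating \eqref{eq:HR} now gives the second estimate in \eqref{eq:main}.

\step{4}{Almost-sure statements}
For a locally integrable $u\ge0$ on $[0,\infty)$ and any $\lambda>0$, summation over unit intervals shows that
\begin{equation}\label{eq:windows}
 \int_0^\ell\ee^{-\lambda(\ell-k)}u_k\dd k\to0
 \quad\Longleftrightarrow\quad\int_\ell^{\ell+1}u_k\dd k\to0\qquad(\ell\to\infty).
\end{equation}
For $u=|\epsilon|$ and $\lambda=1$, the integral on the left is comparable to $t\int_t^T\sigma^{-1}|e_{T-\sigma}|\dd\sigma$, with constants depending on $T$. Either hypothesis in (ii) therefore gives $\cM_\ell\to0$, and hence $\cR(t)\to0$. Under the second hypothesis, \eqref{eq:main} also shows that $\bar X_t$ is Cauchy as $t\downarrow0$. Its limit lies in the closed set $S$ and is also the limit of $X_t$. Letting $\alpha\downarrow0$ proves (ii).
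\end{proof}

The score does not depend on $T$. We may therefore restart Theorem~\ref{thm:main} at any $t_1<T$, with $t_1$ as the horizon, and may do so after conditioning on an event of $\F_{T-t_1}$.

\subsection{Envelope conditions and full support}

\begin{proof}[Proof of Corollary~\ref{cor:criteria}]
Put $\delta_\ell=(h_t/a_t)E(t)$, so that the envelope condition reads $|\epsilon_\ell|\le\delta_\ell$.

(i) Since $S$ is bounded, $\dist(X_t,S)\to0$ if and only if $\dist(\bar X_t,S)\to0$. Sufficiency follows from Theorem~\ref{thm:main}. Suppose that \eqref{eq:weighted} fails. By \eqref{eq:windows}, there are $\eta>0$ and successive disjoint intervals $I_n=[\ell_n,\ell_n+1]$, with $\ell_n\ge n$, such that $\int_{I_n}\delta\ge\eta$. Fix a unit vector $v$. Set $\epsilon=\eta\delta v/\int_{I_n}\delta$ on $I_n$, and $\epsilon=0$ elsewhere.

Restart Theorem~\ref{thm:main} at $\ell_n+1$, with $\alpha=2^{-n}$ and $\beta=1/4$. By Borel--Cantelli, almost surely for all large $n$,
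\[
 |x_{\ell_{n+1}}-x_{\ell_n+1}|\le C\bigl(D_{\ell_n+1}+\vs_{\ell_n}\sqrt{d+n}\bigr).
\]
On the event $\{\dist(x_\ell,S)\to0\}$, both $D_\ell$ and $m_\ell-x_\ell$ tend to zero, by \eqref{eq:Dcompact} and \eqref{eq:HD}. Integrating \eqref{eq:x} over $I_n$ then gives $x_{\ell_{n+1}}-x_{\ell_n}=\eta v+o(1)$. This is impossible for a path that approaches a bounded set. The event therefore has probability zero.

(ii) Only the inclusion $S\subset\supp(v_0^*)$ remains to be proved. Fix $y\in S$ and $\eta>0$. For every $t_1<T$, the event $F=\{|\bar X_{t_1}-y|<\eta\}$ has positive probability by Lemma~\ref{lem:app}(iii). Restart Theorem~\ref{thm:main} at $t_1$, conditionally on $F$, with $\alpha=1/2$ and $\beta=1/4$. With conditional probability at least $1/2$,
\[
 |X_0-\bar X_{t_1}|\le C\Bigl(D(\bar X_{t_1},t_1)+\sqrt{d\tau_{t_1}}+\int_0^{t_1}\frac{E(\sigma)}{a_\sigma}\dd\sigma\Bigr).
\]
By \eqref{eq:Dball}, the expression in parentheses is at most $3\eta$ on $F$ when $t_1$ is small. Hence $\Prob(|X_0-y|\le(3C+1)\eta)>0$ for every $\eta>0$.

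(iii) Let $x^0$ solve \eqref{eq:x} with zero error and Brownian motion $W^0$. Let $O_\theta$ denote rotation by the angle $\theta$, and set
\[
 \theta_\ell=\int_0^\ell\frac{\delta_k}{1+|x^0_k|}\dd k,\qquad
 x_\ell=O_{\theta_\ell}x_\ell^0,\qquad W_\ell=\int_0^\ell O_{\theta_k}\dd W_k^0 .
\]
The process $W$ is a Brownian motion, and the posterior mean commutes with rotations. Thus $x$ solves \eqref{eq:x} with $\epsilon_\ell=\dot\theta_\ell O_{\pi/2}x_\ell$, and $|\epsilon_\ell|\le\delta_\ell$. By Theorem~\ref{thm:main}, $x^0$ converges to a point of the circle. Since $\int\delta=\infty$, the continuous angle $\theta_\ell$ tends to infinity, which proves the claim.
\end{proof}

\section{Wasserstein stability}\label{sec:W}

\subsection{The upper bound}

While the accumulated error is small compared with the noise, we follow the posterior average of a test function, as in the adjoint method \cite{giapitzakis,mimikos}. Afterwards we bound the distance that the trajectory can still travel, an idea also used in \cite{oko}. Proposition~\ref{prop:barrier} provides both estimates and the time at which to switch.

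\begin{proof}[Proof of Theorem~\ref{thm:W}\textup{(i)}]
Here $\cI=\E\int_0^\infty|\epsilon_\ell|\dd\ell$, so $X_0$ exists almost surely. By Kantorovich duality, it suffices to bound $|\E g(X_0)-u_0(g)|$ for bounded $1$-Lipschitz $g$.

\step{1}{Moments of the barrier}
Take $\beta=1/4$ and a constant $b_0>0$. If $X_T\sim w(T)$ and $y$ is drawn from $\pi_0$, then $y\sim u_0$ and $\xi_0(y)$ is standard Gaussian. Hence $\E\pi_0(g)=u_0(g)$, and $\E G_0\le(2/\ee)^{d/2}\le1$ by \eqref{eq:phi-upper}. By \eqref{eq:G}, both $\ee^{-\ell/2}(G_\ell+1)$ and $\ee^{\ell/2}(G_\ell-1)$ are local supermartingales, bounded below on bounded intervals. For every bounded stopping time $\theta$ and $k\ge0$, it follows that
\begin{equation}\label{eq:Gmom}
 \E[\vs_\theta G_\theta]\le2\vs_0,\qquad\E[G_{\theta+k}\mid\mathcal G_\theta]\le1+G_\theta .
\end{equation}
Put $\Psi(u)=\sqrt{2d+4\log(1+u)}$. This function is increasing and concave, $\Psi(u)/u$ is decreasing, and $\Psi(1+u)\le2\Psi(u)$. By \eqref{eq:HG}, $H_\ell\le\vs_\ell(2b_\ell+\Psi(G_\ell))$. Set
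\[
 U=1+\frac{\vs_0}\cI,\qquad K=\Psi(U),\qquad
 \theta=n\wedge\inf\{\ell:b_\ell\ge K\text{ or }G_\ell\ge U\}.
\]

\step{2}{Before the switch}
Lemma~\ref{lem:ito} with $f=1$ gives
\begin{equation}\label{eq:pig}
 \dd\pi_\ell(g)=\vs_\ell^{-2}\Cov_{\pi_\ell}(g,y)\cdot(\vs_\ell\dd W_\ell+\epsilon_\ell\dd\ell).
\end{equation}
For $\ell<\theta$, we have $|\Cov_{\pi_\ell}(g,y)|\le H_\ell^2\le9K^2\vs_\ell^2$. Therefore
\begin{equation}\label{eq:before}
 |\E\pi_\theta(g)-u_0(g)|\le9K^2\cI .
\end{equation}

\step{3}{After the switch}
Since $|g(X_0)-\pi_\theta(g)|\le H_\theta+|X_0-x_\theta|$, equation \eqref{eq:x} yields
\[
 \E|g(X_0)-\pi_\theta(g)|\le\E H_\theta+\E\int_\theta^\infty H_\ell\dd\ell+\cI+\sqrt d\,\E\vs_\theta .
\]
By \eqref{eq:b}, both $\E\sup_\ell\vs_\ell b_\ell$ and $\E\int_0^\infty\vs_\ell b_\ell\dd\ell$ are at most $C(\vs_0b_0+\cI)$. By \eqref{eq:Gmom} and conditional Jensen, $\E\int_\theta^\infty\vs_\ell\Psi(G_\ell)\dd\ell\le4\E[\vs_\theta\Psi(G_\theta)]$. Thus
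\[
 \E|g(X_0)-\pi_\theta(g)|\le C\bigl(\vs_0b_0+\cI+\E[\vs_\theta\Psi(G_\theta)]\bigr).
\]
If $G_\theta\ge U$, then $\Psi(G_\theta)\le KG_\theta/U$. Otherwise $\Psi(G_\theta)\le K$, and either $b_\theta\ge K$ or $\theta=n$. Consequently,
\[
 \E[\vs_\theta\Psi(G_\theta)]\le\frac{2K\vs_0}U+\E[\vs_\theta b_\theta]+K\vs_n
 \le2K\cI+C(\vs_0b_0+\cI)+K\vs_n .
\]
Add \eqref{eq:before}, and let $n\to\infty$ and $b_0\downarrow0$. This gives $W_1(v_0^*,u_0)\le CK^2\cI$, where $K^2=2d+4\log(2+\vs_0/\cI)$.
\end{proof}

\subsection{The lower bound}

The error waits until the posterior is about to select a point. It then gives a short push toward or away from that point.

\begin{proof}[Proof of Theorem~\ref{thm:W}\textup{(ii)}]
Multiplying $x,y,\epsilon,\vs$ by one constant preserves \eqref{eq:x} and multiplies $W_1$ and $\cI$ by that constant. We may thus assume $\vs_0=1$.

\step{1}{A general construction}
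Let $u_0$ be uniform on points $y_1,\dots,y_N$ of the sphere $\{|y|=R\}$, with mutual distances at least $R$. Let $F=\{\max_j\pi_0(\{y_j\})\le3/4\}$. We claim that, whenever $0<\iota\le\Prob(F)/R$, some error with $\cI\le\iota$ gives
\begin{equation}\label{eq:lower}
 W_1(v_0^*,u_0)\ge cR^2\iota .
\end{equation}

By \eqref{eq:HR}, $\pi_\ell$ converges to $\delta_{X_0}$ whenever the error is integrable. For the exact process there is therefore, on $F$, a finite first time $\theta$ at which some point $y_i$ has posterior mass $3/4$. Fix signs $\chi(y_j)\in\{-1,1\}$, and put $\lambda=\iota/\Prob(F)\le1/R$ and $v=y_i/R$. On $F$, let
\[
 \epsilon_\ell=\chi(y_i)\lambda\vs_\theta^2\,h^{-1}v\qquad(\theta\le\ell\le\theta+h),
\]
and let $\epsilon=0$ otherwise. Then $\cI\le\iota$. By \eqref{eq:pig}, the bounded process $\pi_\ell(\chi)$ has no drift outside this interval, so
\[
 \E\chi(X_0)-u_0(\chi)=\E\bigl[\one_F(\pi_{\theta+h}(\chi)-\pi_\theta(\chi))\bigr].
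\]
Let $\pi^\pm$ be the probability measures proportional to $\ee^{\pm\lambda v\cdot y}\pi_\theta(\dd y)$. As $h\downarrow0$, $\pi_{\theta+h}$ tends almost surely to $\pi^+$ or $\pi^-$, according to the sign $\chi(y_i)$.

Average the limit over independent uniform signs. The path up to $\theta$ does not depend on them, so all terms with $j\ne i$ vanish. The average equals
\[
 \tfrac12\E\bigl[\one_F\bigl(\pi^+(\{y_i\})-\pi^-(\{y_i\})\bigr)\bigr].
\]
For $j\ne i$, we have $v\cdot(y_i-y_j)=|y_i-y_j|^2/(2R)\ge R/2$. The odds of $y_i$ are thus at least $3\ee^{\lambda R/2}$ under $\pi^+$ and at most $3$ under $\pi^-$. As $\lambda R\le1$, the average is at least $c\lambda R\,\Prob(F)=cR\iota$. For some choice of signs and some small $h$, then, $\E\chi(X_0)-u_0(\chi)\ge cR\iota/2$. The function $R\chi/2$ is $1$-Lipschitz on $S$, and \eqref{eq:lower} follows.

\step{2}{The logarithm}
Take two antipodal points, with $R^2=\frac13\log(1/\iota)\ge1$. The event $F$ occurs when the coordinate of $x_0$ along their axis has modulus at most $1/(2R)$. Hence
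\[
 \frac{\Prob(F)}R\ge\frac{\ee^{-R^2/2}}{2\sqrt{2\pi}R^2}\ge\ee^{-3R^2}=\iota .
\]
By \eqref{eq:lower}, $W_1\ge c\iota\log(1/\iota)$. This already proves the assertion when $d<45$.

\step{3}{The dimension}
Let $d\ge45$ and $R=\sqrt d/4$, and take a maximal $R$-separated subset of the sphere. A cap of angular radius $\pi/3$ has normalized measure at most $\ee^{-d/8}$ \cite[Lemma~2.2]{ball}, so $N\ge\ee^{d/8}$. The mutual information between $y\sim u_0$ and $y+N(0,I_d)$ is at most $R^2/2$. Fano's inequality gives
\[
 \E\max_j\pi_0(\{y_j\})\le\frac{R^2/2+\log2}{\log N}\le\frac38 .
\]
Thus $\Prob(F)\ge1/2$ and $\iota\le\Prob(F)/R$, so \eqref{eq:lower} gives $W_1\ge cd\iota$. Choosing the better of the two targets completes the proof.
\end{proof}

\section{Sharp response and critical displacement}\label{sec:sharp}

We replace the barrier by an exponential moment of the residual, with exponent matched to the envelope.

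\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
\step{1}{A differential inequality}
The function $\delta_\ell=2E(t)\sinh t$ is continuous and nonincreasing in $\ell$, and $|\epsilon_\ell|\le\delta_\ell$. Fix $\nu>0$ and set
\[
 \lambda=\delta_\ell+\nu,\qquad b=\frac\lambda{\vs_\ell},\qquad\rho=\sqrt{|\xi|^2+d},\qquad
 f=\ee^{b\rho},\qquad\psi_\ell=\frac1\lambda\log\pi_\ell(f).
\]
By H\"older's inequality, $\lambda^{-1}\log\pi(\ee^{\lambda\rho/\vs})$ is nondecreasing in $\lambda$. The terms of $\dd\psi$ that contain $\dd\lambda$ thus have a nonpositive sum. The rest of $\dd b$ is $\frac b2\dd\ell$, and
\[
 \frac{\cL f+\frac b2\partial_bf}f
 =\frac b2\Delta\rho+\frac{b^2}2|\nabla\rho|^2+\frac b2\Bigl(\rho-\frac{|\xi|^2}\rho\Bigr)
 \le b\sqrt d+\frac{b^2}2 .
\]
Put $U=\pi(\nabla f-(\xi-\bar\xi)f)/(b\,\pi(f))$. Lemma~\ref{lem:ito} and the inequality $|U|\le(1+|U|^2)/2$ give
\[
\begin{aligned}
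 \dd\psi&\le\Bigl[\frac{\sqrt d}\vs+\frac{\lambda(1-|U|^2)/2+\delta|U|}{\vs^2}\Bigr]\dd\ell+\frac U\vs\cdot\dd W\\
 &\le\Bigl[\frac{\sqrt d}\vs+\frac{\delta+\nu/2}{\vs^2}\Bigr]\dd\ell
 +\frac U\vs\cdot\dd W-\frac\nu2\frac{|U|^2}{\vs^2}\dd\ell .
\end{aligned}
\]

\step{2}{A bound at all times}
By the exponential martingale inequality, the integral of the last two terms never exceeds $\nu^{-1}\log(1/\alpha')$, except with probability at most $\alpha'$. Moreover,
\[
 \psi_\ell\ge\frac{\dist(x_\ell,S)}{\vs_\ell^2},\qquad
 \psi_0\le\frac{\max_{y\in S}|x_0-y|}{\vs_0^2}+\frac{\sqrt d}{\vs_0}.
\]
Outside the exceptional event, integration gives, for all $\ell$,
\[
 \dist(x_\ell,S)\le\ee^{-\ell}\max_{y\in S}|x_0-y|+\int_0^\ell\ee^{-(\ell-k)}\delta_k\dd k
 +2\sqrt d\,\vs_\ell+\frac\nu2+\frac{\vs_\ell^2}\nu\log\frac1{\alpha'} .
\]
For each $j\ge1$, use $\alpha'=\alpha/(j(j+1))$ and $\nu=\vs_{j-1}\sqrt{2\log(1/\alpha')}$. For $j-1\le\ell\le j$, the last two terms are at most $\nu\le3\vs_\ell\sqrt{L_\alpha(t)}$. A union bound and multiplication by $a_t$ give \eqref{eq:sharp}, because $a_t\tau_t=2\sinh t$.

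\step{3}{The critical scale}
The envelope $M/t$ satisfies the hypothesis, and its integral term in \eqref{eq:sharp} tends to $2M$. Letting $\alpha\downarrow0$ proves the bound on the upper limit. For the fixed-direction error, $\epsilon_\ell\to2Mv$. Suppose that $\limsup\dist(x_\ell,S)<2M$. Then $\limsup|m_\ell-x_\ell|<2M$, by \eqref{eq:HD} and \eqref{eq:Dcompact}. Since $\int\vs\dd W$ converges almost surely, \eqref{eq:x} forces $v\cdot x_\ell\to\infty$. This contradicts the boundedness of $S$.
\end{proof}

\section{Transfer from the reference law}\label{sec:transfer}

We compare the sampler with one whose error is cut off at the threshold. Related truncations are used by Lee, Lu and Tan \cite{lee}.

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Write $e=e'+e''$, where $e'_r$ is the projection of $e_r$ on the centered ball of radius $E(T-r)$. Put $\cA_r=\int_0^r|e''_u|^2\dd u$ and $\theta_n=(T-T/n)\wedge\inf\{r:\cA_r\ge n\}$. Up to $\theta_n$, both parts of the error have bounded energy. Girsanov's theorem therefore gives two measures equivalent to $\Prob$, with the same initial law: a measure $Q$ under which $e''$ is removed up to $\theta_n$, and a measure $P$ under which all of $e$ is removed up to $\theta_n$. Denote their Brownian motions by $B^Q$ and $B^P$.

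Fix $r=T-t$, and let $p'$ be conjugate to $p=p(t)$. On $\F_r$,
\[
 \frac{\dd Q}{\dd P}=\exp\Bigl(\sqrt2\int_0^{r\wedge\theta_n}e'_u\cdot\dd B_u^P-\int_0^{r\wedge\theta_n}|e'_u|^2\dd u\Bigr).
\]
The $L^{p'}(P)$ norm of this density is at most $\exp((p'-1)J(t))=\exp(J(t)/(p-1))$. Under $P$, the process agrees up to $\theta_n$ with an exact solution. By Lemma~\ref{lem:app}, that solution has law at most $\Gamma w(t)$ at noising time $t$. H\"older's inequality and $\Gamma\ge1$ now give
\[
 \E_Q\cA_{\theta_n}=\int_0^T\E_Q\bigl[|e''_r|^2\one_{\{r<\theta_n\}}\bigr]\dd r\le\cK .
\]
Also, $\log(\dd\Prob/\dd Q)=\sqrt2\int_0^{\theta_n}e''\cdot\dd B^Q-\cA_{\theta_n}$. Jensen's inequality yields
\[
 \E\ee^{-\lambda\cA_{\theta_n}}=\E_Q\Bigl[\ee^{-\lambda\cA_{\theta_n}}\frac{\dd\Prob}{\dd Q}\Bigr]\ge\ee^{-(1+\lambda)\cK}.
\]
Let $n\to\infty$, and then $\lambda\downarrow0$. Finally, $\int_0^T|e_r|\dd r\le\int_0^TE+\sqrt{T\cA}$, so the last assertion follows from Theorem~\ref{thm:main}.
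\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:subgauss}]
\step{1}{Below the threshold}
By conditioning on the events $\{(\dd v_T/\dd w(T))(X_T)\le n\}$, we may assume $v_T\le\Gamma w(T)$. Fix $\vartheta$ as in the statement, and a constant $p>1$ with $\vartheta(p-1)>\kappa^2p$. For $A>0$, take
\[
 E_A(t)=Ah_t^{-1/2}\tau_t^{-\vartheta/2},\qquad\text{so that}\qquad J(t)\le\frac{A^2}{2\vartheta}\tau_t^{-\vartheta}.
\]
Choose $A_0$ with $Mt^{-\gamma}\le E_{A_0}(t)$ on $(0,T]$. For $A>A_0$, put $u_t=(A-A_0)\tau_t^{-\vartheta/2}/\kappa$. By \eqref{eq:tail},
\[
 w(t)\bigl\{\sqrt{h_t}\,(|e|-E_A)_+>\kappa u\bigr\}\le\ee^{-u_t^2/2}\ee^{-u^2/2}\qquad(u\ge0).
\]
Hence, with a constant $C_p$ depending only on $p$,
\[
 \cK\le\Gamma C_p\int_0^T\exp\left(\tau_t^{-\vartheta}\left[\frac{A^2}{2\vartheta(p-1)}-\frac{(A-A_0)^2}{2\kappa^2p}\right]\right)\frac{\dd t}{h_t}.
\]
The bracket tends to $-\infty$ as $A\to\infty$, so $\cK\to0$. By Theorem~\ref{thm:transfer}, almost surely there is an $A$ such that $|e_{T-t}|\le E_A(t)+g(t)$ with $g\in L^2(0,T)$.

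Insert this bound in Theorem~\ref{thm:main}, with $\beta=1/4$. The term $E_A$ is integrable and contributes $O(t^{(1-\vartheta)/2})$. By Cauchy--Schwarz, $g$ contributes $O(\sqrt t)$. The initial and Brownian terms are also $O(t^{(1-\vartheta)/2})$.

\step{2}{At the threshold}
Take $e=-s$. Under $w(t)$, the vector $-\sqrt{h_t}\,s$ is a conditional expectation of a standard Gaussian vector $\xi$. Jensen's inequality and Gaussian concentration give, for $u\ge0$,
\[
 \int\ee^{u\sqrt{h_t}|s|}\dd w(t)\le\E\ee^{u|\xi|}\le\ee^{u\sqrt d+u^2/2}.
\]
By Markov's inequality, \eqref{eq:tail} holds with $\kappa=1$, $\gamma=1/2$ and a suitable $M$. Equation \eqref{eq:x} reduces to $\dd x=\vs\dd W$. Thus $X_0$ has an everywhere positive density and charges the open set $\R^d\setminus S$.
\end{proof}

\begin{proof}[Proof of Example~\ref{ex:moments}]
Under $w(t)$, $\sqrt{h_t}\,e$ has the law of $\xi\one\{|\xi|>K\}$ with $\xi$ standard normal. This gives the moment bound. Along the generated path, $\xi_\ell=x_\ell/\vs_\ell$ solves
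\[
 \dd\xi_\ell=\bigl(\one\{|\xi_\ell|>K\}-\tfrac12\bigr)\xi_\ell\dd\ell+\dd W_\ell .
\]
This one-dimensional diffusion does not explode and has a bounded scale function, so $|\xi_\ell|\to\infty$ almost surely. The drift in \eqref{eq:x} therefore vanishes from some time on, and $X_0=x_n+\int_n^\infty\vs\dd W$ for some integer $n$. For each fixed $n$, the right side has a density and is almost surely nonzero.
\end{proof}

\section{Conclusion and discussion}\label{sec:conclusion}

Terminal localization does not depend on isolated atoms or on a smooth data manifold. For every target, a discounted $L^1$ norm of the score error controls its effect on the distance to the support. The full $L^1$ norm controls convergence of the trajectory and, under exact initialization, the $W_1$ error of its law.

The results concern the continuous-time sampler \eqref{eq:sde}. A finite-step scheme is covered only insofar as its discretization error can be included in $e$, and deterministic samplers are not covered. The quantity $\cI$ is measured under the generated law. Its lower bound uses a path-dependent error concentrated on a short interval, so better dimension dependence is possible for more regular errors. The transfer results require more than the usual mean-square training loss, and Example~\ref{ex:moments} shows that no fixed moment suffices at the scale $t^{-1/2}$. We do not know whether the kernel in \eqref{eq:R} can have exponent exactly one, with an absolute constant, for all integrable errors.

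\appendix
\section{Well-posedness and marginals before the terminal time}\label{app}

\begin{lemma}\label{lem:app}
Let $u_0$ be arbitrary.
\begin{enumerate}
\item For a prescribed progressively measurable error with locally integrable paths, \eqref{eq:sde} has a pathwise unique solution on $[0,T)$.
\item If $e=0$ and $v_T\le\Gamma w(T)$, then the law of $X_t$ is at most $\Gamma w(t)$.
\item If $e$ has an envelope, then for $0<t<T$ the law of $X_t$ charges every open ball.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The score is smooth for $t>0$. By \eqref{eq:HD} and \eqref{eq:Dball}, it has linear growth, locally uniformly in $t$. Pathwise Picard iteration and Gronwall's inequality apply.

(ii) By linearity in the initial law, it suffices to take $v_T=w(T)$. Let $g$ be bounded, and let $f$ be smooth with compact support. By Lemma~\ref{lem:ito}, $\pi_\ell(g\,\ee^{(\ell_1-\ell)\cL}f)$ is a bounded martingale on $[0,\ell_1]$. The standard Gaussian law is invariant for $\cL$. Thus, if $y$ is drawn from $\pi_{\ell_1}$, the pair $(y,\xi_{\ell_1}(y))$ has law $u_0\otimes N(0,I_d)$. Since $x_{\ell_1}=y+\vs_{\ell_1}\xi_{\ell_1}(y)$, we obtain $X_t\sim w(t)$.

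(iii) Fix $z\in\R^d$ and $\eta\in(0,1)$, and put $r_1=T-t$. Choose $K\ge|z|$ with $\Prob(\sup_{r\le r_1}|\widehat X_r|\le K)>0$. Choose $h\in(0,r_1)$ so small that
\[
 h\sup_{|x|\le K+2,\ t\le\sigma\le T}|x+2s(x,\sigma)|+2\int_t^{t+h}E<\eta .
\]
Condition on $\F_{r_1-h}$, on the event $\{|\widehat X_{r_1-h}|\le K\}$. With positive probability, the path $\widehat X_{r_1-h}+\sqrt2(B_r-B_{r_1-h})$ stays within $\eta$ of the linear path from $\widehat X_{r_1-h}$ to $z$ on $[r_1-h,r_1]$. By the choice of $h$, the solution then remains in $\{|x|<K+2\}$ and ends within $2\eta$ of $z$.
\end{proof}

\end{document}
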